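# The Free Log-Normal Limit for Non-Square Matrix Products: Joint Scaling, Optimal Rates, and Sharp Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the covariance spectrum of $m$ inputs after they pass through a random linear network of width $n$ and depth $d$. For Gaussian weights, Li, de Dios Pont, Nica and Roy obtained the free log-normal law by sending first $d,n$ and then $m$ to infinity. We prove this limit when all three parameters diverge together, in any manner with $dm/n\to\tau$, and we determine exactly which weights produce it. For i.i.d. centered weights $w$ of variance one, whose law may depend on the dimensions, the necessary and sufficient condition is
$$\Lambda:=\mathbb E\big[w^2\min(w^2/n,\,n/m)\big]\to0 .$$
Sufficiency needs no moment, support or rank condition on the inputs. It follows from a finite-size bound of order $1/m+m/n+\Lambda$ for the $T$-transform on the negative axis, in which none of the three terms can be improved. In particular, a fixed weight law gives the free log-normal limit in every joint regime if and only if $\mathbb P(|w|>y)=O(y^{-3})$.

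## 1 Introduction

A deep linear network at initialization is a product of independent random matrices applied to a data set. Given a deterministic matrix $x\in\mathbb R^{n_0\times m}$ of $m$ inputs, the hidden layers are
$$h_1=\frac1{\sqrt{n_0}}W_0x,\qquad h_{\ell+1}=\frac1{\sqrt n}W_\ell h_\ell, \tag{1.1}$$
with $W_0\in\mathbb R^{n\times n_0}$ and $W_\ell\in\mathbb R^{n\times n}$ for $\ell\ge1$. Throughout, all weights are independent copies of a real random variable $w$ with $\mathbb Ew=0$ and $\mathbb Ew^2=1$. We study the feature covariances and their empirical spectral measures,
$$\Phi_0=\frac1{n_0}x^\top x,\qquad \Phi_\ell=\frac1nh_\ell^\top h_\ell,\qquad \mu_\ell=\frac1m\sum_{i=1}^m\delta_{\lambda_i(\Phi_\ell)} .$$

The $T$-transform of $\mu\in\mathcal P(\mathbb R_{\ge0})$ is $G_\mu(z)=\int \frac{\lambda}{z-\lambda}\,\mu(d\lambda)$. The free log-normal law $\nu_\tau$ is the probability measure with $S$-transform $e^{-\tau y}$ [3].

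Li, de Dios Pont, Nica and Roy [1] connect (1.1) to $\nu_\tau$ through two successive limits, for Gaussian weights and positive definite $\Phi_0$. With $m$ fixed and depth proportional to $n\to\infty$, the covariance converges to a diffusion [2]. They then let $m\to\infty$ in that diffusion, assuming that $\mu_0\to\rho_0$ weakly with bounded first moments. On the clock $\tau=\ell m/n$, the spectral measure converges to a deterministic path whose $T$-transform solves
$$\partial_\tau G_\tau(z)=-zG_\tau(z)\,\partial_zG_\tau(z) \tag{1.2}$$
[1, Theorem 1.2]. They identify the path as $\rho_0\boxtimes\nu_\tau$ when $\rho_0\ne\delta_0$ is compactly supported [1, Corollary 1.3]. Two questions are left open in [1, Section 5]: whether the limit holds when $d,n,m$ diverge simultaneously, and whether it holds for non-Gaussian weights.

We answer both. There are two obstacles. First, the number of layers is of order $n/m$, so each layer must be described with error $o(m/n)$, which can be far smaller than $1/m$. Second, for non-Gaussian weights the law of $\Phi_{\ell+1}$ given the past is not determined by $\Phi_\ell$. It also depends on how evenly the features are spread over the neurons.

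### 1.1 Main Results

Set
$$\gamma=\frac mn,\qquad \Lambda=\mathbb E\Big[w^2\min\Big(\frac{w^2}n,\frac nm\Big)\Big],\qquad r=\frac1m+\gamma+\Lambda. \tag{1.3}$$
Let $\rho^{(m)}_\tau$ be the path that equals $\mu_\ell$ at $\tau=\ell\gamma$ and is linear in between.

**Theorem 1.1 (Joint Limit and Sharp Universality).** *Consider a sequence of networks with $m\to\infty$ and $m/n\to0$, along which $n_0$, $x$ and the law of $w$ may vary. Assume that $\mu_0\to\rho_0$ weakly in $\mathcal P(\mathbb R_{\ge0})$.*

*(i) If $\Lambda\to0$, then for every $\bar\tau>0$ the path $(\rho^{(m)}_\tau)$ converges in probability in $C([0,\bar\tau],\mathcal P(\mathbb R_{\ge0}))$ to $(\rho_0\boxtimes\nu_\tau)$. The $T$-transform of the limit solves (1.2) on $\mathbb C\setminus\mathbb R_{\ge0}$.*

*(ii) Suppose that $\rho_0\neq\delta_0$ and that the first moments of $\mu_0$ are bounded. If $\mu_d\to\rho_0\boxtimes\nu_\tau$ in probability for a single $\tau>0$ and some depths with $dm/n\to\tau$, then $\Lambda\to0$.*

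When $dm/n\to\tau>0$, the hypothesis $m/n\to0$ says only that $d\to\infty$. Part (i) comes from an estimate valid in all dimensions.

**Theorem 1.2 (Finite-Size Bound).** *There is an absolute constant $C$ such that for all $m,n,n_0,d\ge1$, all inputs and all weight laws, with $\tau=dm/n$,*
$$\mathbb E\big|G_{\mu_d}(z)-G_{\mu_0\boxtimes\nu_\tau}(z)\big|\le C(1+\tau)\,r\,|G_{\mu_0}(z)|^{1/2}\qquad\text{for all } z<0, \tag{1.4}$$
$$\mathbb E\max_{\ell\le d}\,\sup_{z<0}\big|G_{\mu_\ell}(z)-G_{\mu_0\boxtimes\nu_{\ell\gamma}}(z)\big|\le C\sqrt{(1+\tau)\,r}. \tag{1.5}$$

Note that $|G_{\mu_0}(z)|\le1$ for $z<0$ and that $\Lambda\le\mathbb Ew^4/n$. A bounded fourth moment therefore gives the rate $1/m+m/n$ in (1.4). The next result is a matching lower bound.

**Theorem 1.3 (Optimality of the Rate).** *For every $K>1$ there is $c>0$ with the following property. Suppose that $\frac1m\operatorname{Tr}\Phi_0\le K$, $|G_{\mu_0}(-1)|\ge1/K$, $\tau=dm/n\in[1/K,K]$ and $\gamma\le c$. Suppose also that either*

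*(a) $1/m\le c\,(\gamma+\min(\Lambda,1))$, or*

*(b) $w$ is Gaussian and $\gamma\le c/m$.*

*Then*
$$\sup_{z\le-1}\mathbb E\big|G_{\mu_d}(z)-G_{\mu_0\boxtimes\nu_\tau}(z)\big|\ge c\min(r,1).$$

Each of the three terms of $r$ is dominant in some regime covered by (a) or (b). Case (a) applies to every weight law when $\sqrt n\ll m\ll n$.

Say that *universality holds* along a sequence of dimensions and weight laws if the conclusion of Theorem 1.1(i) holds for all inputs with weakly convergent $\mu_0$. By Theorem 1.1, this is equivalent to $\Lambda\to0$.

**Corollary 1.4 (Tail and Sparsity Thresholds).**

*(i) For a fixed weight law, universality holds along every sequence with $m\to\infty$ and $m/n\to0$ if and only if $\mathbb P(|w|>y)=O(y^{-3})$.*

*(ii) For a fixed weight law and $m=\lfloor n^a\rfloor$ with $0<a<1$, universality holds as $n\to\infty$ if and only if*
$$\mathbb P(|w|>y)=o(y^{-\alpha}),\qquad \alpha=\frac{6-4a}{2-a}\in(2,3).$$

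*(iii) Let $w=\pm\sqrt{n/k}$ with probability $k/(2n)$ each, and $w=0$ otherwise. Along any sequence with $m\to\infty$ and $m/n\to0$, universality holds if and only if the mean degree $k$ tends to infinity.*

Section 2 describes the limiting flow. Section 3 estimates the effect of one layer, and Section 4 iterates that estimate. Section 5 proves the lower bounds, and Section 6 lists remaining questions. The appendices contain two lemmas on quadratic forms and the proof of Corollary 1.4.

### 1.2 Related Work

With depth proportional to width, Hanin and Nica [5] treat a single input, including non-Gaussian weights, and Li, Nica and Roy [2] treat finitely many inputs. The parameter $dm/n$ appears in the Bayesian analysis of Hanin and Zlokapa [6].

Equation (1.2) is derived formally in [7, Section 16.3]. Rigorous large-$m$ limits for the geometric matrix flow are due to Małecki and Pérez [8], to Auer and Voit [9], and to [1], which is the closest work to ours. All three concern diffusions and impose moment conditions on the initial data. Our theorems concern the matrix product itself. They also remove the moment condition from [1, Theorem 1.2] (Remark 4.1).

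Products of a fixed number of rectangular matrices with independent entries are treated in [10]. For a growing number $d$ of square factors, Hanin and Paouris [11] and Hanin and Jiang [12] find the global law of the singular values raised to the power $2/d$. The latter allows any weight law with a bounded density and a finite fourth moment. That normalization discards the order-one variation of the log singular values which $\nu_\tau$ describes.

Several ideas below are borrowed. We take the use of characteristics on the negative axis from [1]. Following a random transform along the characteristics of its limiting equation is a known method for Dyson-type processes [13, 14]. Concentration of quadratic forms is the standard criterion for the Marchenko–Pastur law [15], and ridge leverage scores come from [16]. The expected minors used in Section 5 are known to depend only on the first two moments of the weights [12, 17]. Comparing $\mathbb E\log$ with $\log\mathbb E$ is the usual annealed bound for directed polymers.

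The new steps are a one-layer expansion whose error is controlled by $\Lambda$ and the leverage scores, a recursion that keeps these scores small at every depth, and a log-determinant inequality showing that the loss $\Lambda$ really occurs.

## 2 The Free Log-Normal Flow on the Negative Axis

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

For $\mu\in\mathcal P(\mathbb R_{\ge0})$ and $s\in\mathbb R$, put
$$p_\mu(s)=-G_\mu(-e^{-s})=\int\frac{e^s\lambda}{1+e^s\lambda}\,\mu(d\lambda).$$
This function is real analytic, with limits $0$ at $-\infty$ and $1-\mu(\{0\})$ at $+\infty$. Differentiating under the integral gives
$$|p_\mu''|\le p_\mu'\le p_\mu\le1. \tag{2.1}$$

The distance
$$\operatorname{dist}(\mu,\mu')=\sup_{s\le0}|p_\mu(s)-p_{\mu'}(s)|$$
metrizes weak convergence on $\mathcal P(\mathbb R_{\ge0})$. Indeed, weak convergence gives pointwise convergence of the monotone functions $p$, which is then uniform on $(-\infty,0]$. Conversely, convergence in this distance gives convergence of the Stieltjes transforms $(G+1)/z$ on $(-\infty,-1]$.

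We use the following result of Bercovici and Voiculescu [4, Section 6], which requires no moments. For $\mu\ne\delta_0$, the function $\psi_\mu(z)=\int\frac{z\lambda}{1-z\lambda}\mu(d\lambda)$ is a bijection from $(-\infty,0)$ to $(\mu(\{0\})-1,0)$. Define $S_\mu(y)=\frac{1+y}{y}\psi_\mu^{-1}(y)$. If $\mu,\nu\ne\delta_0$, then $S_{\mu\boxtimes\nu}(y)=S_\mu(y)S_\nu(y)$ for all negative $y$ close to $0$.

**Lemma 2.1 (Characteristics and Stability).** *For all $\mu,\mu'\in\mathcal P(\mathbb R_{\ge0})$, $\tau,\tau'\ge0$ and $s\in\mathbb R$,*
$$p_{\mu\boxtimes\nu_\tau}\big(s+\tau p_\mu(s)\big)=p_\mu(s), \tag{2.2}$$
$$\operatorname{dist}(\mu\boxtimes\nu_\tau,\mu'\boxtimes\nu_{\tau'})\le\operatorname{dist}(\mu,\mu')+|\tau-\tau'|. \tag{2.3}$$
*Moreover $p_{\mu\boxtimes\nu_\tau}\le p_\mu$, and $G_{\mu\boxtimes\nu_\tau}$ solves (1.2).*

*Proof.* Identity (2.2) is trivial for $\mu=\delta_0$. Otherwise $\psi^{-1}_{\mu\boxtimes\nu_\tau}(y)=e^{-\tau y}\psi_\mu^{-1}(y)$ for small negative $y$. Taking $y=\psi_\mu(-e^s)=-p_\mu(s)$ gives (2.2) for $s$ near $-\infty$, and analyticity extends it to all $s$.

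The map $s\mapsto s+\tau p_\mu(s)$ is an increasing bijection of $\mathbb R$. Hence $a=p_{\mu\boxtimes\nu_\tau}(s)$ satisfies
$$a=p_\mu(s-\tau a),$$
and in particular $a\le p_\mu(s)$. Let $s\le0$, define $a'$ in the same way from $\mu',\tau'$, and assume without loss of generality that $a\ge a'$. By monotonicity and (2.1),
$$a\le p_\mu(s-\tau a')\le p_{\mu'}(s-\tau'a')+\operatorname{dist}(\mu,\mu')+|\tau-\tau'|.$$
This proves (2.3).

Implicit differentiation gives $\partial_\tau a=-a\,\partial_sa$, which is (1.2) for $z<0$. Its time-integrated form extends to $\mathbb C\setminus\mathbb R_{\ge0}$ by the identity theorem. ∎

## 3 One Layer and the Leverage Recursion

Fix a deterministic $X\in\mathbb R^{N\times m}$, with $N$ arbitrary. Let $W$ be an $n\times N$ weight matrix with rows $\mathbf w_i^\top$, and set $\hat X=n^{-1/2}WX$. Define
$$R=(I+X^\top X)^{-1},\qquad Q=I-R,\qquad P=XRX^\top,$$
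$$p=\frac1m\operatorname{Tr}Q=\frac1m\operatorname{Tr}P,\qquad q=\frac1m\operatorname{Tr}(QR),\qquad L=\frac1m\sum_{j=1}^NP_{jj}^2 .$$
A hat denotes the same quantity computed from $\hat X$. The matrices $R,Q,P$ lie between $0$ and $I$, so $q\le p$ and $L\le p\le1$.

The entries $P_{jj}$ are the ridge leverage scores of $X$. The quantity $L$ is $O(\gamma)$ when they are spread evenly over $n$ rows, but it can be of order one when they concentrate. Our error parameter is
$$\varepsilon=\gamma rp+\Lambda L,\qquad\text{which satisfies}\qquad m\varepsilon\ge\gamma p+m\gamma^2p. \tag{3.1}$$
We also write $\varphi(y)=\min(y^2,|y|)$.

**Proposition 3.1 (One-Layer Expansion).** *If $\gamma\le1/2$, there are random variables $\xi,\zeta$ such that*
$$\hat p=p-\gamma pq+\xi+\zeta,\qquad \mathbb E\xi=0,\qquad\mathbb E\xi^2\lesssim\frac\varepsilon m,\qquad\mathbb E|\zeta|\lesssim\varepsilon. \tag{3.2}$$
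*In addition,*
$$\mathbb E\hat L\lesssim\gamma p+\varepsilon. \tag{3.3}$$

In (3.3), the old value $L$ enters only through $\Lambda L$. For small $\Lambda$, a layer therefore spreads out concentrated features.

*Proof.* Put $u_i=n^{-1/2}R^{1/2}X^\top\mathbf w_i$ and $Z=\sum_{i=1}^nu_iu_i^\top$. We drop the index for a generic copy. Then $n\,\mathbb Euu^\top=Q$ and $R^{1/2}(I+\hat X^\top\hat X)R^{1/2}=R+Z$. Consequently
$$m(1-\hat p)=\operatorname{Tr}\big(R(R+Z)^{-1}\big),\qquad \hat P_{ii}=u_i^\top(R+Z)^{-1}u_i. \tag{3.4}$$

*Step 1: truncation and moments.* Let $a=|u|^2$ and $b=u^\top Ru\le a$. These are quadratic forms in $\mathbf w$, with matrices $P/n$ and $XR^2X^\top/n\le P/n$ and with means $\gamma p$ and $\gamma q$. Lemma A.1 gives
$$n\,\mathbb E\varphi(a-\gamma p)+n\,\mathbb E\varphi(b-\gamma q)\lesssim m\varepsilon. \tag{3.5}$$
On $\{a>2\gamma\}$ we have $a\le2(a-\gamma p)$, so
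$$n\,\mathbb E[\varphi(a);\,a>2\gamma]\lesssim m\varepsilon. \tag{3.6}$$

Set
$$v=u\mathbf 1_{\{a\le1\}},\qquad D=n\,\mathbb E[uu^\top;\,a>1],\qquad\Sigma=n\,\mathbb E\big[|v|^2vv^\top\big]\le I.$$
We claim that
$$n\,\mathbb P(a>1)+\operatorname{Tr}D+n\,\mathbb E|v|^6+\operatorname{Tr}\Sigma^2\lesssim m\varepsilon. \tag{3.7}$$
The first two terms are bounded by (3.6). For the third, the event $\{a\le2\gamma\}$ contributes at most $4m\gamma^2p$, and (3.6) bounds the rest. For the fourth, split $\Sigma=\Sigma_1+\Sigma_2$ according to whether $a\le2\gamma$. Then $0\le\Sigma_1\le2\gamma Q$, so $\operatorname{Tr}\Sigma_1^2\le4m\gamma^2p$. Also $0\le\Sigma_2\le I$, so $\operatorname{Tr}\Sigma_2^2\le\operatorname{Tr}\Sigma_2\lesssim m\varepsilon$ by (3.6).

Now let $Y_i=v_iv_i^\top-\mathbb Evv^\top$ and $S=\sum_iY_i$. We have $\|Y\|_F\le2$ and $0\le n\,\mathbb EY^2\le\Sigma$. Moreover,
$$n\,\mathbb E\|Y\|_F^k\le2^kn\,\mathbb E|v|^{2k}\lesssim m\varepsilon\qquad(3\le k\le6). \tag{3.8}$$
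Expanding $S^4$ and using $\operatorname{Tr}(Y_1Y_2Y_1Y_2)\le\operatorname{Tr}(Y_1^2Y_2^2)$ gives
$$\mathbb E\operatorname{Tr}S^4\le n\,\mathbb E\operatorname{Tr}Y^4+3\operatorname{Tr}\big[(n\,\mathbb EY^2)^2\big]\lesssim m\varepsilon. \tag{3.9}$$
The same bound holds for $S_1=S-Y_1$.

*Step 2: reduction to a polynomial.* For $H\ge0$ let
$$f(H)=\operatorname{Tr}\big(R(R+H)^{-1}\big)=\operatorname{Tr}(I+R^{-1/2}HR^{-1/2})^{-1}.$$
Adding a positive semidefinite matrix of rank one to $H$ changes $f$ by at most $1$. With $\tilde Z=\sum_iv_iv_i^\top$, it follows that
$$\mathbb E|f(Z)-f(\tilde Z)|\le n\,\mathbb P(a>1).$$

Next observe that $R+\tilde Z+D=I+S$. The matrix $(R+\tilde Z)^{-1}-(I+S)^{-1}$ is therefore positive semidefinite, and its trace against $R$ is at most its trace against $R+\tilde Z$. Thus
$$0\le f(\tilde Z)-f(\tilde Z+D)\le\operatorname{Tr}\big(D(I+S)^{-1}\big).$$
Let $\Pi$ be the spectral projection of $S$ onto $(-\infty,-1/2)$. Since $(I+S)^{-1}\le2I+\Pi(I+S)^{-1}$ and $D\le I+S$, the right side is at most
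$$2\operatorname{Tr}D+\operatorname{Tr}\Pi\le2\operatorname{Tr}D+16\operatorname{Tr}S^4 .$$

Finally, with $T=\operatorname{Tr}\big(R(S-S^2+S^3)\big)$,
$$f(\tilde Z+D)=\operatorname{Tr}R-T+\operatorname{Tr}\big(RS^4(I+S)^{-1}\big).$$
The last term lies in $[0,\operatorname{Tr}S^4]$ because $R\le I+S$. In particular, we need no lower bound on the spectrum of $I+S$. Since $\operatorname{Tr}R=m(1-p)$, equations (3.4), (3.7) and (3.9) give
$$\mathbb E|m\hat p-mp-T|\lesssim m\varepsilon. \tag{3.10}$$

*Step 3: the mean of $T$.* The $Y_i$ are independent and centered, so
$$\mathbb ET=-n\,\mathbb E[ab;\,a\le1]+n\operatorname{Tr}\big(R(\mathbb Evv^\top)^2\big)+n\,\mathbb E\operatorname{Tr}(RY^3).$$
The second term lies in $[0,\gamma p]$, since $0\le\mathbb Evv^\top\le Q/n$. The third is $O(m\varepsilon)$ by (3.8). For the first, write
$$ab=\big[\gamma p\,b+\gamma q(a-\gamma p)\big]+(a-\gamma p)(b-\gamma q).$$
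The bracket has mean $\gamma^2pq$. It lies in $[0,a]$ on $\{a>1\}$, so restricting it to $\{a\le1\}$ changes its mean by at most $\operatorname{Tr}D/n$. On $\{a\le1\}$, the last product is bounded in absolute value by $\varphi(a-\gamma p)+\varphi(b-\gamma q)$. By (3.1), (3.5) and (3.7),
$$\mathbb ET=-m\gamma pq+O(m\varepsilon). \tag{3.11}$$

*Step 4: the variance of $T$.* For the linear term,
$$\operatorname{Var}\operatorname{Tr}(RS)\le n\,\mathbb E\big(b\mathbf 1_{\{a\le1\}}-\gamma q\big)^2\le n\,\mathbb E\varphi(b-\gamma q)+n\,\mathbb P(a>1)\lesssim m\varepsilon.$$
For $k=2,3$, the Efron–Stein inequality gives
$$\operatorname{Var}\operatorname{Tr}(RS^k)\le n\,\mathbb E\big(\operatorname{Tr}(RS^k)-\operatorname{Tr}(RS_1^k)\big)^2 .$$
Write $Y=Y_1$ and expand $S=S_1+Y$. The difference is a sum of at most seven traces, of three types. We show that $n$ times the second moment of each is $O(m\varepsilon)$.

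- *No factor $S_1$.* The trace is at most $\|Y\|_F^k$ in absolute value, and (3.8) applies.

- *Exactly one factor $Y$.* The trace is $\operatorname{Tr}(YH)$ with $H=S_1^iRS_1^j$ and $i+j\in\{1,2\}$. Conditionally on $S_1$,
$$n\,\mathbb E(\operatorname{Tr}YH)^2\le n\,\mathbb E(v^\top Hv)^2\le n\,\mathbb E\big[|v|^2|Hv|^2\big]=\operatorname{Tr}(H^\top H\Sigma).$$
By Hölder's inequality for Schatten norms, this is at most $(\operatorname{Tr}S_1^4\operatorname{Tr}\Sigma^2)^{1/2}$ if $i+j=1$. If $i+j=2$, it is at most $\|H\|_F^2\le\operatorname{Tr}S_1^4$.

- *Two factors $Y$ and one factor $S_1$.* The trace is at most $\|Y\|_F\|S_1Y\|_F\le2\|S_1Y\|_F$ in absolute value. Conditionally on $S_1$,
$$n\,\mathbb E\|S_1Y\|_F^2\le\operatorname{Tr}(S_1^2\Sigma)\le(\operatorname{Tr}S_1^4\operatorname{Tr}\Sigma^2)^{1/2}.$$

By (3.7) and (3.9), $\operatorname{Var}T\lesssim m\varepsilon$. Taking $\xi=(T-\mathbb ET)/m$ and using (3.10) and (3.11) proves (3.2).

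*Step 5: leverage scores.* Let $\Pi'$ be the spectral projection of $R+Z$ onto $(0,1/2)$, and put $\beta_i=u_i^\top\Pi'(R+Z)^{-1}u_i$. Then
$$0\le\beta_i\le\hat P_{ii}\le\min(1,\,2a_i+\beta_i),\qquad \sum_i\beta_i=\operatorname{Tr}\big(Z\Pi'(R+Z)^{-1}\big)\le\operatorname{Tr}\Pi'.$$
It follows that $\hat P_{ii}^2\le8\varphi(a_i)+2\beta_i$.

Since $y\ge-\frac14-64y^4$ for all real $y$, we have $R+Z\ge I+S-D\ge\frac34I-64S^4-D$. Taking the trace against $\Pi'$ gives
$$\tfrac12\operatorname{Tr}\Pi'\ge\tfrac34\operatorname{Tr}\Pi'-64\operatorname{Tr}S^4-\operatorname{Tr}D.$$
Hence $\mathbb E\operatorname{Tr}\Pi'\lesssim m\varepsilon$. By (3.6), $n\,\mathbb E\varphi(a)\le2m\gamma p+O(m\varepsilon)$. Summing the bounds on $\hat P_{ii}^2$ proves (3.3). ∎

## 4 The Joint Limit

Put $X_0=x/\sqrt{n_0}$ and $X_\ell=h_\ell/\sqrt n$ for $\ell\ge1$. Then $\Phi_\ell=X_\ell^\top X_\ell$ and $X_{\ell+1}=n^{-1/2}W_\ell X_\ell$ for every $\ell\ge0$. Write
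$$\mathcal F_\ell=\sigma(W_0,\dots,W_{\ell-1}),\qquad p_\ell=p_{\mu_\ell},\qquad p^*_\tau=p_{\mu_0\boxtimes\nu_\tau}.$$
In this notation, the finite-size bound reads as follows.

**Theorem 1.2 (restated).** *With $\tau=d\gamma$, for every $s\in\mathbb R$,*
$$\mathbb E|p_d(s)-p^*_\tau(s)|\lesssim(1+\tau)\,r\sqrt{p_0(s)},\qquad\text{and}\qquad \mathbb E\max_{\ell\le d}\|p_\ell-p^*_{\ell\gamma}\|_\infty\lesssim\sqrt{(1+\tau)r}.$$

*Proof.* The quantity $p_\ell(s)$ is a concave function of $\Phi_\ell$, and $\mathbb E\Phi_\ell=\Phi_0$. Jensen's inequality and Lemma 2.1 give
$$\mathbb Ep_\ell(s)\le p_0(s),\qquad p^*_\tau(s)\le p_0(s). \tag{4.1}$$
Both claims are therefore trivial when $r$ exceeds any fixed positive constant. We may assume that $r$ is smaller than a suitable absolute constant, and in particular that $r\le1/2$.

*Step 1: the recursion along a characteristic.* Fix $s_0\in\mathbb R$ and set
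$$\omega=p_0(s_0),\qquad s_\ell=s_0+\ell\gamma\omega,\qquad\Delta_\ell=p_\ell(s_\ell)-\omega,\qquad\bar p=p_0(s_d).$$
By (2.2), $\omega=p^*_{\ell\gamma}(s_\ell)$, so $\Delta_\ell$ is the error at layer $\ell$.

Apply Proposition 3.1 conditionally on $\mathcal F_\ell$, with $X=e^{s_{\ell+1}/2}X_\ell$. Then $p=p_\ell(s_{\ell+1})$, $q=p_\ell'(s_{\ell+1})$ and $\hat p=p_{\ell+1}(s_{\ell+1})$. Denote the corresponding $q,L,\varepsilon$ by $q_\ell,L_\ell,\varepsilon_\ell$. By (2.1) and Taylor's formula,
$$p=p_\ell(s_\ell)+\gamma\omega q_\ell+O(\gamma^2p),\qquad p-\omega=\Delta_\ell+O(\gamma p).$$
Insert these into (3.2) and use $\gamma^2p\le\varepsilon_\ell$. This yields
$$\Delta_{\ell+1}=(1-\gamma q_\ell)\Delta_\ell+\xi_\ell+\zeta_\ell,\qquad\Delta_0=0, \tag{4.2}$$
where
$$\mathbb E[\xi_\ell\mid\mathcal F_\ell]=0,\qquad\mathbb E[\xi_\ell^2\mid\mathcal F_\ell]\lesssim\varepsilon_\ell/m,\qquad\mathbb E\big[|\zeta_\ell|\mid\mathcal F_\ell\big]\lesssim\varepsilon_\ell.$$

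*Step 2: the total error.* For $\ell<d$, (4.1) gives $\mathbb Ep_\ell(s_{\ell+1})\le\bar p$. Hence
$$\mathbb E\varepsilon_\ell\le\gamma r\bar p+\Lambda\,\mathbb EL_\ell.$$
If $X$ is replaced by $e^{h/2}X$ with $h\ge0$, the new matrix $P$ is at most $e^h$ times the old one. Thus $L_{\ell+1}\le e^{2\gamma}\hat L$, and (3.3) gives an absolute constant $C_1$ with
$$\mathbb EL_{\ell+1}\le C_1(\gamma\bar p+\Lambda\,\mathbb EL_\ell),\qquad L_0\le\bar p.$$
We may assume that $C_1\Lambda\le1/2$. Summing over $\ell$ gives $\sum_{\ell<d}\mathbb EL_\ell\le2(1+C_1\tau)\bar p$, and therefore
$$\sum_{\ell<d}\mathbb E\varepsilon_\ell\lesssim(1+\tau)\,r\bar p. \tag{4.3}$$

*Step 3: stability.* Let $N_\ell=\sum_{k<\ell}(\xi_k+\zeta_k)$. By (4.2),
$$\Delta_{\ell+1}-N_{\ell+1}=(1-\gamma q_\ell)(\Delta_\ell-N_\ell)+\gamma q_\ell(-N_\ell).$$
This is a convex combination, so induction gives $\max_{\ell\le d}|\Delta_\ell|\le2\max_{\ell\le d}|N_\ell|$. Doob's inequality, (4.3) and $1/m\le r$ now yield
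$$\mathbb E\max_{\ell\le d}|\Delta_\ell|\lesssim\Big(\frac{(1+\tau)r\bar p}{m}\Big)^{1/2}+(1+\tau)r\bar p\lesssim(1+\tau)\,r\sqrt{\bar p}. \tag{4.4}$$
Every real $s$ equals $s_d$ for some $s_0$, so the first claim follows.

*Step 4: uniformity.* Let $p_\infty=\operatorname{rank}(\Phi_0)/m$, which we may assume positive. The rank cannot increase, so $p_\ell$ and $p^*_{\ell\gamma}$ are nondecreasing with values in $[0,p_\infty]$.

For an integer $k\ge1$, consider the $k-1$ characteristics with $\omega=jp_\infty/k$, $1\le j<k$. Let $E$ be the largest $|\Delta_\ell|$ along them over $\ell\le d$, with $E=0$ if $k=1$. Monotonicity gives $\|p_\ell-p^*_{\ell\gamma}\|_\infty\le E+1/k$ for all $\ell\le d$. By (4.4), $\mathbb EE\lesssim(k-1)(1+\tau)r$. Choosing $k=\lceil((1+\tau)r)^{-1/2}\rceil$ proves the second claim. ∎

*Proof of Theorem 1.1(i).* Take $d=\lceil\bar\tau/\gamma\rceil$. Since $p_\mu$ is affine in $\mu$, (2.3) gives
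$$\sup_{\tau\le\bar\tau}\operatorname{dist}(\rho^{(m)}_\tau,\rho_0\boxtimes\nu_\tau)\le\max_{\ell\le d}\|p_\ell-p^*_{\ell\gamma}\|_\infty+\operatorname{dist}(\mu_0,\rho_0)+\gamma.$$
As $r\to0$, the right side tends to zero in expectation by Theorem 1.2. The Burgers equation is part of Lemma 2.1. ∎

**Remark 4.1 (The Sequential Limit).** Take Gaussian weights, fix $m$ and a positive definite $\Phi_0$, and let $n\to\infty$. The covariance chain converges in law, as a process, to the covariance diffusion [2], [1, Theorem 2.1], while $r\to1/m$. Bounds (1.4) and (1.5) therefore hold for the diffusion with $r=1/m$. In particular, [1, Theorem 1.2] is valid without its first-moment hypothesis, and the limit is $\rho_0\boxtimes\nu_\tau$ for every $\rho_0$.

## 5 Lower Bounds and Necessity

The errors in Proposition 3.1 were bounded only in absolute value. To obtain inequalities with a definite sign, we pass to the log-determinant.

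### 5.1 The Log-Determinant Across One Layer

We return to the notation of Section 3 and put $F=\frac1m\log\det(I+X^\top X)$.

**Proposition 5.1 (One-Layer Loss).** *There are absolute constants $C$ and $c_1\in(0,1)$ such that, for $\gamma\le1/2$,*
$$\mathbb E\hat F\le F-\frac\gamma2(1+\kappa)p^2+C\gamma\eta \tag{5.1}$$
*in each of the following cases:*

1. *$\kappa=0$ and $\eta=\gamma+1/m$;*
2. *$N=n$, $\kappa=c_1\min(\Lambda,1)$ and $\eta=\gamma+1/m$;*
3. *$w$ is Gaussian, $\kappa=1/m$ and $\eta=\gamma$.*

*Proof.* We replace the mean of each row's contribution by its actual value, one row at a time. Let
$$H_i=R+\sum_{j\le i}u_ju_j^\top+\Big(1-\frac in\Big)Q,\qquad K_i=H_{i-1}-\frac Qn\ge R.$$
Then $H_0=\mathbb EH_i=I$, $H_i=K_i+u_iu_i^\top$ and $m(\hat F-F)=\log\det H_n$.

Put $U=XR^{1/2}$, so that $U^\top U=Q$ and $UU^\top=P$. The matrix $M_i=UK_i^{-1}U^\top/n$ is bounded and independent of $\mathbf w_i$. We have
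$$\frac{\det H_i}{\det K_i}=1+\mathbf w_i^\top M_i\mathbf w_i,\qquad\frac{\det H_{i-1}}{\det K_i}=\det(I+M_i).$$
Hence
$$m\,\mathbb E(\hat F-F)=-\sum_{i=1}^n\mathbb E\,\Theta(M_i),\qquad\Theta(M):=\log\det(I+M)-\mathbb E\log(1+\mathbf w^\top M\mathbf w). \tag{5.2}$$

The scalar inequality $1/y\ge(2-y)_+$ for $y>0$ gives $K_i^{-1}\ge H_{i-1}^{-1}\ge(2I-H_{i-1})_+$. Therefore
$$M_i\ge M_i^-:=\tfrac1nU(2I-H_{i-1})_+U^\top,\qquad0\le M_i^-\le2P/n.$$
With $t_i=\operatorname{Tr}M_i^-$, we obtain
$$t_i\le2\gamma,\qquad\operatorname{Tr}(M_i^-)^2\le\frac{4\gamma^2}m,\qquad\mathbb Et_i\ge\frac1n\operatorname{Tr}\big(Q(2I-\mathbb EH_{i-1})\big)=\gamma p.$$
In particular $\mathbb Et_i^2\ge\gamma^2p^2$. By (5.2), it suffices to prove in each case that
$$\Theta(M_i)\ge\tfrac12(1+\kappa)t_i^2-C\gamma^2\eta. \tag{5.3}$$

*Case 1.* Write $\Theta=\Psi+J$, where
$$\Psi(M)=\log\det(I+M)-\log(1+\operatorname{Tr}M),$$
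$$J(M)=\mathbb E[y-\log(1+y)],\qquad y=\frac{\mathbf w^\top M\mathbf w-\operatorname{Tr}M}{1+\operatorname{Tr}M}.$$
The function $\Psi$ is nondecreasing in each eigenvalue of $M\ge0$. Using $t-t^2/2\le\log(1+t)\le t-t^2/2+t^3/3$ for $t\ge0$, we get
$$\Psi(M_i)\ge\Psi(M_i^-)\ge\tfrac12t_i^2-\tfrac13t_i^3-\tfrac12\operatorname{Tr}(M_i^-)^2 .$$
Since $J\ge0$, this proves (5.3).

*Case 2.* For $y>-1$ we have $y-\log(1+y)\ge\varphi(y)/4$. The matrix $M_i/(1+\operatorname{Tr}M_i)$ has trace at least $t_i/(1+t_i)\ge t_i/2$. Lemma A.2, with $\theta=t_i/(2\gamma)$, gives
$$J(M_i)\ge c\,t_i^2\big(\min(\Lambda,1)-4/n\big)$$
for an absolute $c>0$. Adding the bound on $\Psi$ from Case 1 proves (5.3).

*Case 3.* For Gaussian weights, $\Theta$ depends only on the eigenvalues $\lambda_j$ of $M$. By Jensen's inequality,
$$\partial_{\lambda_j}\Theta\ge\frac1{1+\lambda_j}-\mathbb E\frac{w^2}{1+\lambda_jw^2}\ge0,$$
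so $\Theta(M_i)\ge\Theta(M_i^-)$. The form $\mathbf w^\top M_i^-\mathbf w$ has second moment $t_i^2+2\operatorname{Tr}(M_i^-)^2$ and third moment at most $15t_i^3$. The same bounds on the logarithm give
$$\Theta(M_i^-)\ge\tfrac12t_i^2+\tfrac12\operatorname{Tr}(M_i^-)^2-5t_i^3 .$$
Since $M_i^-$ has rank at most $m$, we have $\operatorname{Tr}(M_i^-)^2\ge t_i^2/m$, and (5.3) follows. ∎

### 5.2 Accumulation over Depth

*Proof of Theorem 1.3.* In this proof, $c$ and $C$ depend only on $K$ and may change from line to line. Put
$$F_\ell(s)=\frac1m\log\det(I+e^s\Phi_\ell)=\int_{-\infty}^sp_\ell(t)\,dt,\qquad\Gamma=\int_{-\infty}^0\big(p^*_\tau(s)-\mathbb Ep_d(s)\big)\,ds.$$
Choose the characteristic $s_\ell=s_0+\ell\gamma\omega$, with $\omega=p_0(s_0)$, that ends at $s_d=0$. Since $-K\le s_0\le0$ and $p_0'\le p_0$, we have $\omega\ge e^{-K}p_0(0)\ge e^{-K}/K$.

Changing variables with (2.2) gives $\int_{-\infty}^0p^*_\tau=\int_{-\infty}^{s_0}p_0\,(1+\tau p_0')$. Thus
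$$\Gamma=F_0(s_0)+\frac{\tau\omega^2}2-\mathbb EF_d(0). \tag{5.4}$$

*Step 1: the terms $\Lambda$ and $1/m$.* Apply (5.1) conditionally on $\mathcal F_\ell$, with $X=e^{s_{\ell+1}/2}X_\ell$, so that $p=p_\ell(s_{\ell+1})$. Convexity of $F_\ell$ gives $F_\ell(s_{\ell+1})\le F_\ell(s_\ell)+\gamma\omega p$. Also, for $0\le\kappa\le1$,
$$\omega p-\frac{1+\kappa}2p^2\le\frac{\omega^2}{2(1+\kappa)}\le\frac{\omega^2}2-\frac{\kappa\omega^2}4 .$$
Therefore
$$\mathbb EF_{\ell+1}(s_{\ell+1})\le\mathbb EF_\ell(s_\ell)+\gamma\Big(\frac{\omega^2}2-\frac{\kappa\omega^2}4+C\eta\Big).$$
Sum over $\ell<d$, using Case 1 for the first layer and Case 2 for the others. By (5.4),
$$\Gamma\ge c\min(\Lambda,1)-C(\gamma+1/m). \tag{5.5}$$
For Gaussian weights, Case 3 gives in the same way
$$\Gamma\ge c/m-C\gamma. \tag{5.6}$$

*Step 2: the term $\gamma$.* Let $\sigma_k(\Phi)$ be the sum of the principal $k\times k$ minors of $\Phi$. For a fixed set of $k$ rows of a weight matrix, the $k\times k$ minors are orthogonal in $L^2$, and each has second moment $k!$. The Cauchy–Binet formula therefore gives
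$$\mathbb E[\sigma_k(\Phi_{\ell+1})\mid\mathcal F_\ell]=\binom nk\frac{k!}{n^k}\,\sigma_k(\Phi_\ell).$$
Iterating and summing over $k$,
$$\mathbb E\det(I+\Phi_d)=\sum_{k=0}^m\sigma_k(\Phi_0)\prod_{j=0}^{k-1}\Big(1-\frac jn\Big)^d .$$

Let $g(y)=\tau(y^2/2+\gamma y^3/6)$, which is convex on $[0,1]$. Use $-\log(1-t)\ge t+t^2/2$ and compare the sum with an integral. For $k\le m$ this gives
$$-d\sum_{j=0}^{k-1}\log\Big(1-\frac jn\Big)\ge m\,g(k/m)-2\tau\ge kg'(\omega)-m\big(\omega g'(\omega)-g(\omega)\big)-2\tau.$$
By Jensen's inequality,
$$\mathbb EF_d(0)\le\frac1m\log\mathbb E\det(I+\Phi_d)\le F_0\big(-g'(\omega)\big)+\frac{\tau\omega^2}2+\frac{\tau\gamma\omega^3}3+\frac{2\tau}m .$$
Here $-g'(\omega)=s_0-\tau\gamma\omega^2/2$. Since $F_0'(s_0)=\omega$ and $F_0''\le1$, Taylor's formula and (5.4) give
$$\Gamma\ge\frac{\tau\gamma\omega^3}6-\frac{\tau^2\gamma^2}8-\frac{2\tau}m. \tag{5.7}$$

For small $\gamma$, adding a small multiple of (5.5) to (5.7) yields
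$$\Gamma\ge c\big(\gamma+\min(\Lambda,1)\big)-C/m.$$
Under hypothesis (a), with a sufficiently small constant, it follows that $\Gamma\ge c\min(r,1)$. Under hypothesis (b), we have $\Lambda\le3/n$ and hence $r\le5/m$, so (5.6) gives the same conclusion.

*Step 3: return to the $T$-transform.* Let $\mathcal E=\sup_{s\le0}\mathbb E|p_d(s)-p^*_\tau(s)|$, the quantity to be bounded below. Since $p_0(s)\le Ke^s$, Theorem 1.2 and (4.1) give
$$\mathbb E|p_d(s)-p^*_\tau(s)|\le C\min(r,1)\,e^{s/2}.$$
For $s\le0$, the left side is at most the geometric mean of this bound and $\mathcal E$. Integrating over $s\le0$,
$$c\min(r,1)\le\Gamma\le C\sqrt{\mathcal E\min(r,1)}.$$
Hence $\mathcal E\ge c\min(r,1)$. ∎

*Proof of Theorem 1.1(ii).* Suppose that $\Lambda$ is bounded away from zero along a subsequence. Since $G_{\mu_0}(-1)\to G_{\rho_0}(-1)\ne0$, the hypotheses of Theorem 1.3(a) eventually hold along it, with a fixed $K$. Thus $\mathbb E\operatorname{dist}(\mu_d,\mu_0\boxtimes\nu_{d\gamma})$ stays bounded away from zero.

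On the other hand, the assumed convergence, (2.3) and the boundedness of the distance imply that this expectation tends to zero. This is a contradiction. ∎

## 6 Discussion

The sequential limit of [1] agrees with every joint limit of the Gaussian network, and the single number $\Lambda$ decides whether another weight law has the same limit. One consequence concerns the ridge risk in the toy model of [1, Section 4.4]. That risk is the integral of a bounded continuous function against $\mu_d$. It therefore converges to the value predicted there whenever Theorem 1.1(i) applies and $dm/n\to\tau$.

Some quantitative questions remain. The lower bound of order $1/m$ is proved here only for Gaussian weights, and we do not claim that the square root in (1.5) is optimal. Estimates on the negative axis also give no information on extreme eigenvalues or local statistics.

A second question is what replaces the free log-normal law when $\Lambda$ stays of order one. This happens at the critical tail exponent of Corollary 1.4(ii) and for sparse networks of bounded mean degree. Theorem 1.1(ii) shows that $\rho_0\boxtimes\nu_\tau$ is then not the limit, but it does not identify one.

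## Appendix A. Quadratic Forms with Two Moments

Let $\mathbf w=(w_j)$ have independent coordinates distributed as $w$, and recall that $\varphi(y)=\min(y^2,|y|)$. For a symmetric matrix $M$, write
$$\mathbf w^\top M\mathbf w-\operatorname{Tr}M=A+B,\qquad A=\sum_jM_{jj}(w_j^2-1),\qquad B=\sum_{j\ne k}M_{jk}w_jw_k.$$

**Lemma A.1 (Upper Bound).** *In the notation of Section 3, if $0\le M\le P/n$, then $n\,\mathbb E\varphi(A+B)\le8m\varepsilon$.*

*Proof.* Split each $M_{jj}w_j^2$ according to whether it is at most $1$, and center both parts. This writes $A=A'+A''$, where $A'$ collects the bounded parts.

We have $\mathbb EB^2\le2\operatorname{Tr}M^2$, and $B$ is uncorrelated with every bounded function of a single coordinate. Apply the inequality $\varphi(y+y')\le4y^2+2|y'|$ with $y=A'+B$ and $y'=A''$. This gives
$$\mathbb E\varphi(A+B)\le8\operatorname{Tr}M^2+4\sum_j\mathbb E\varphi(M_{jj}w^2).$$
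Now $n\operatorname{Tr}M^2\le\operatorname{Tr}P^2/n\le\gamma p$, and
$$n\,\varphi(M_{jj}w^2)\le P_{jj}w^2\min\Big(\frac{P_{jj}w^2}n,1\Big)\le P_{jj}(P_{jj}+\gamma)\,w^2\min\Big(\frac{w^2}n,\frac1\gamma\Big).$$
Hence $n\,\mathbb E\varphi(A+B)\le8\gamma p+4m\Lambda(L+\gamma p)\le8m\varepsilon$. ∎

**Lemma A.2 (Lower Bound).** *There is an absolute $c>0$ with the following property. Let $\gamma\le1$ and $\theta\in[0,1]$, and let $M\ge0$ be an $n\times n$ matrix with $\operatorname{Tr}M\ge\theta\gamma$. Then*
$$\mathbb E\varphi(A+B)\ge c\,\theta^2\gamma^2\big(\min(\Lambda,1)-4/n\big).$$

*Proof.* Let $h(y)=y^2$ for $|y|\le1$ and $h(y)=2|y|-1$ otherwise. This function is even and convex. It satisfies $\varphi\le h\le2\varphi$ and $h(ty)\le t^2h(y)$ for $t\ge1$.

*Step 1: removing $B$.* Resample each coordinate of $\mathbf w$ independently with probability $1/2$. The resampled value of $A+B$ has the same law as $A+B$, and its conditional mean given $\mathbf w$ is $A/2+B/4$. Thus $\mathbb Eh(A/2+B/4)\le\mathbb Eh(A+B)$. Since $A=4(A/2+B/4)-(A+B)$, convexity gives
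$$\mathbb Eh(A)\le25\,\mathbb Eh(A+B).$$

*Step 2: equalizing the diagonal.* The quantity $\mathbb Eh(A)$ is a symmetric convex function of $(M_{jj})$. It does not increase when these entries are replaced by their average. With $y_j=\frac\gamma n(w_j^2-1)$, it follows that
$$\mathbb Eh(A)\ge\mathbb Eh\Big(\theta\sum_jy_j\Big)\ge\theta^2\,\mathbb Eh\Big(\sum_jy_j\Big).$$
Let $\sigma^2=\sum_jy_j^2$, and let $\epsilon_j$ be independent uniform signs. Use symmetrization, and then Jensen's and Khintchine's inequalities conditionally on the $y_j$. This gives
$$\mathbb Eh\Big(\sum_jy_j\Big)\ge\mathbb Eh\Big(\frac12\sum_j\epsilon_jy_j\Big)\gtrsim\mathbb E\varphi(\sigma).$$

*Step 3: the square function.* Put $\sigma_j^2=\sigma^2-y_j^2$, which is independent of $y_j$. If $\sigma_j\le1$, then $\max(1,\sigma)\le\sqrt2\max(1,|y_j|)$. Therefore
$$\varphi(\sigma)=\sum_j\frac{y_j^2}{\max(1,\sigma)}\ge\frac1{\sqrt2}\sum_j\varphi(y_j)\mathbf 1_{\{\sigma_j\le1\}}.$$
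Hence $\mathbb E\varphi(\sigma)\ge2^{-1/2}\,n\,\mathbb E\varphi(y_1)\,\mathbb P(\sigma\le1)$. We also have $\mathbb E\varphi(\sigma)\ge\mathbb P(\sigma>1)$. One of these two probabilities is at least $1/2$, so
$$\mathbb E\varphi(\sigma)\gtrsim\min\big(n\,\mathbb E\varphi(y_1),\,1\big).$$
Finally, the inequality $\varphi(y+y')\le4\varphi(y)+4\varphi(y')$ gives
$$\gamma^2\Lambda=n\,\mathbb E\varphi(\gamma w^2/n)\le4n\,\mathbb E\varphi(y_1)+4\gamma^2/n.$$
Combining the three steps proves the lemma. ∎

## Appendix B. Calculation of the Thresholds

*Proof of Corollary 1.4.* Let $V(y)=\mathbb E[w^2\min(w^2,y^2)]$. This function is nondecreasing, and $\Lambda=V(n/\sqrt m)/n$. Moreover,
$$y^4\,\mathbb P(|w|>y)\le V(y)=\int_0^y4t^3\,\mathbb P(|w|>t)\,dt+y^2\int_y^\infty2t\,\mathbb P(|w|>t)\,dt.$$
For $2<\alpha<4$, it follows that $V(y)=O(y^{4-\alpha})$ if and only if $\mathbb P(|w|>y)=O(y^{-\alpha})$. The same holds with $o$ in place of $O$.

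(i) If $V(y)=O(y)$, then $\Lambda=O(m^{-1/2})\to0$. Otherwise, choose $y_k\to\infty$ with $V(y_k)/y_k\to\infty$. Then choose integers $m_k\to\infty$ with
$$\sqrt{m_k}\le\min\big(V(y_k)/y_k,\ \sqrt{y_k}\big),$$
and put $n_k=\lceil y_k\sqrt{m_k}\rceil$. Along this sequence $m_k/n_k\to0$, while $\Lambda\ge V(y_k)/n_k\ge1/2$ for large $k$.

(ii) Here $y_n=n/\sqrt m\sim n^{1-a/2}$, so $n\sim y_n^{4-\alpha}$ for the stated $\alpha$. Since $V$ is monotone and $y_{n+1}/y_n\to1$, the condition $\Lambda\to0$ is equivalent to $V(y)=o(y^{4-\alpha})$.

(iii) In this case $\Lambda=\min(1/k,\,n/m)$, which tends to zero if and only if $k\to\infty$. ∎
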